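# An exact variance bound for recursive estimation of the conditional extreme value index with logarithmic memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ben Khadher and Slaoui stated a normal limit for a stochastic approximation version of the kernel Hill estimator. We determine the best normal limits that a recursive estimator of the conditional extreme value index can have. The data are independent and heavy-tailed, with known Hölder and second order bounds that give a rate $n^{-r}$. Limits are required to hold uniformly over the model, with an asymptotic bias described by a kernel $W$. For every $W$ and every integer $m\ge1$, we find the smallest asymptotic variance among all one-pass estimators that keep $(m+1+o(1))\,r\log_2n$ bits. When it is finite, it is attained by a stochastic approximation scheme with data-driven bandwidths and thresholds. It is infinite for the kernel of Hill's non-recursive estimator. With other kernels and $m$ large enough, the recursive estimator has a smaller worst-case asymptotic mean squared error than every kernel Hill estimator tuned at this rate.

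**Keywords:** Stochastic approximation algorithm; tail index; asymptotic normality; efficiency bound; memory constraint.

## 1 Introduction

Extreme value theory describes the largest observations of a sample. For a heavy-tailed variable $Y$ the main parameter is the tail index, usually estimated as in Hill (1975), or with smooth weights as in Csörgő et al. (1985). When a covariate $X$ is recorded, the index becomes a function $\gamma(x)$. Local estimators of this function were studied by Gardes and Girard (2008), Daouia et al. (2011) and Stupfler (2013). Our benchmark is the kernel Hill estimator of Goegebeur et al. (2014). Since its bandwidth and threshold change with the sample size, updating it requires past observations.

A recursive estimator keeps only a small summary of the past. Révész (1977) and Mokkadem et al. (2009) built recursive kernel estimators from the algorithm of Robbins and Monro (1951); see Merai (2026) for recent work on conditional quantiles. Ben Khadher and Slaoui (2021) brought this method to $\gamma(x)$. Their main result, Theorem 4, states a normal limit for one family of estimators with nonrandom bandwidths and thresholds. The statistic in that theorem, their (2.7), applies the last threshold $t_n$ to all past observations, so it is not the output of their recursions. The theorem also leaves open how accurate a recursive estimator can be.

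In density and regression estimation, Hall and Patil (1994), Kong and Xia (2019) and Yang and Yao (2021) evaluated the efficiency of particular online schemes. Quan and Lin (2022) studied the memory needed to reach the optimal rate in regression, and left open the relation between memory and relative efficiency.

We determine this relation for $\gamma(x)$, in the model of Section 2.1 and for estimators that are uniformly asymptotically normal with a bias given by a kernel. Theorem 1 is a central limit theorem for a fully recursive, data-driven estimator. Theorem 2, the main result, gives the smallest possible variance for every kernel and every integer number of accumulators. Its lower bound allows arbitrary nonlinear and randomized updates. Theorem 3 characterizes the kernels for which this variance is finite. To our knowledge, no bound of this kind was available for extreme value estimation.

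Three ideas come from elsewhere. The lower bound uses the information measure that Braverman et al. (2020) introduced to show that approximating a sum of $n$ random signs takes $\Omega(\log n)$ bits; see also Braverman et al. (2024). The upper bound uses convex duality in the spirit of Donoho (1994). Saving memory by keeping only remainders is a device also used by Wu et al. (2026).

Section 2 defines the estimator and states the theorems. Section 3 compares it with the non-recursive estimator, and Section 4 concludes. The proofs are in the appendix and use no result of Ben Khadher and Slaoui (2021).

## 2 Construction of the estimator and asymptotic properties

### 2.1 The proposed estimator

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times(0,\infty)$, and put $Z=\ln Y$. Fix a point $x$ and write $\gamma=\gamma(x)$. Fix also $s\in(0,1]$, $\rho<0$ and $L_1,L_2>0$, and set
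$$D=\frac ds+\frac1{|\rho|},\qquad r=\frac1{D+2}.$$
We use the local coordinates
$$\omega_\gamma(x',z)=\big(L_1\|x'-x\|^{s-1}(x'-x),\ L_2e^{\rho z/\gamma}\big)\in E:=\mathbb R^d\times(0,\infty).$$
For $\omega=(u,v)$ put $|\omega|=\|u\|+v$. Thus $|\omega|$ is small when the covariate is near $x$ and the response is large. Let $\mu$ be the multiple of $\|u\|^{d/s-d}v^{1/|\rho|-1}\,du\,dv$ for which $\mu\{|\omega|\le y\}=y^D$. For functions on $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$.

Fix $a\in(0,1)$, $A>1$ and $0<b_0\le\min(L_2,1/2)$. The model $\mathcal P$ consists of the laws satisfying the following conditions for some unknown $\gamma,\kappa\in[1/A,A]$.

**(C1):** Where $|\omega_\gamma(x',z)|\le b_0$, the law of $Z$ given $X=x'$ has hazard rate
$$\lambda(z|x')=\frac1{\gamma\,[1+e(\omega_\gamma(x',z))]},\qquad\text{with }|e(\omega)|\le|\omega|.$$
We put $e(\omega)=0$ for $|\omega|>b_0$.

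**(C2):** On $\{|\omega|\le b_0\}$, the law of $\omega_\gamma(X,Z)$ has a $\mu$-density $p$, and $\int_{|\omega|\le y}|p-\kappa|\,d\mu\le Ay^{D+a}$ for all $y\le b_0$.

To relate these to the usual conditions, write $\bar F(y|x')=y^{-1/\gamma(x')}l(y|x')$ and let $g$ be the density of $X$. Suppose that $\gamma(\cdot)$ is $s$-Hölder at $x$, that $g(\cdot)l(\infty|\cdot)$ is positive and Hölder at $x$, and that $yl'(y|x')/l(y|x')=O(y^{\rho/\gamma(x')})$ uniformly near $x$. Then $e(\omega)=O(|\omega|)$ and $\ln(p/\kappa)=O(|\omega|^{a'}+\|u\||\ln v|)$ for some $a'>0$. So (C1) and (C2) hold with suitable constants.

These conditions replace those of Ben Khadher and Slaoui (2021). They allow Hölder dependence and need no second order limit. On the other hand, they bound the hazard rate, and the constants defining $\mathcal P$ are taken as known.

Let $P^\gamma$ be the law under which $X$ is uniform on $\{L_1\|x'-x\|^s\le b_0\}$ and $Z$ is independent of $X$ and exponential with mean $\gamma$. It has $e=0$ and $p=\kappa_0$, a constant free of $\gamma$. We assume $1/A<\kappa_0<A$.

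The scale of estimation is $\delta_n=(\kappa n)^{-r}$, so that $n\kappa\delta_n^{D+2}=1$. For a function $\varphi$ on $E$ define
$$\xi_i(\varphi;\gamma',\delta,\theta)=\int_{-\infty}^{Z_i}\varphi\Big(\frac{\omega_{\gamma'}(X_i,z)}\delta\Big)dz-\theta\,\varphi\Big(\frac{\omega_{\gamma'}(X_i,Z_i)}\delta\Big).\tag{2.1}$$
We abbreviate $\xi_i(\varphi;\gamma,\delta,\gamma)$ to $\xi_i(\varphi;\delta)$. Let $\mathcal L$ be the space of Lipschitz functions with compact support in $E$.

**Construction of the weights:**

A *design of order $m$* consists of $J$ lists $(\varphi_{k,1},\dots,\varphi_{k,m})$, $1\le k\le J$, and of weights $c_{k,l}$. Each $\varphi_{k,l}$ is in $\mathcal L$ and has $\mu$-integral one. Each $c_{k,l}$ is a continuous function on $[0,1]$ vanishing near $0$, and $J^{-1}\sum_{k,l}\int_0^1c_{k,l}=1$. Put $w_k(t)(\omega)=\sum_lc_{k,l}(t)\,t^{rD}\varphi_{k,l}(t^r\omega)$. The kernel and the variance of the design are
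$$W=\frac1J\sum_k\int_0^1w_k(t)\,dt,\qquad\sigma^2=\frac1J\sum_k\int_0^1\|w_k(t)\|^2dt.\tag{2.2}$$

**Construction of the recursion:**

Write $[\![y]\!]$ for the unbiased random rounding of $y$ to a neighbouring integer. Fix a nonnegative $\varphi_0\in\mathcal L$ with integral one, and let $\epsilon=1/(2D(1+|\rho|A))$. The stream is cut into periods $(N,2N]$, where $N$ is a power of two. With $\ell=\ln N$, each period runs four steps on successive observations. Periods too short for this are skipped, and undefined estimates are set to one.

**Step 1** ($\lceil N^{3/4}\rceil$ observations). Take the first $\lceil\ell^{18}\rceil$ observations with $L_1\|X_i-x\|^s\le N^{-\epsilon}$ and $Z_i>\epsilon\ell$. Let $\hat p$ be the proportion of them with $Z_i>\epsilon\ell+1$. Put $\tilde\gamma=-1/\ln\hat p$, clipped to $[1/A,A]$.

**Step 2** ($\lceil\ell^{18}N^{Dr}\rceil$ observations). Put $\tilde\kappa=\ell^{-18}\sum_i[\![\varphi_0(N^r\omega_{\tilde\gamma}(X_i,Z_i))]\!]$, clipped to $[1/A,A]$. Counting stops once the upper limit is reached.

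**Step 3** ($\lceil N/\ell\rceil$ observations). With stepsize $\alpha=\ell^3N^{-2r}$, run
$$\theta_i=\Pi\big(\theta_{i-1}+\alpha[\![\xi_i(\varphi_0;\tilde\gamma,N^{-r},\theta_{i-1})]\!]\big),$$
where $\Pi$ is the projection on $[0,\alpha\lceil2A/\alpha\rceil]$. Start from the previous value of $\theta$, rounded to $\alpha\mathbb Z$. At the end, round $\theta$ to $N^{-r}\mathbb Z$ and hold it fixed until the next Step 3.

**Step 4.** Cut the rest of the period into $\lceil\sqrt\ell\rceil$ blocks whose lengths differ by at most one. Successive blocks use the lists in cyclic order. In a block $B$ with last index $n_B$ and list $k$, put $\tilde\delta=(\tilde\kappa n_B)^{-r}$. Run $m$ accumulators, started at zero and stopped if they leave $[-N^r\ell^4,N^r\ell^4]$:
$$T_l\leftarrow T_l+\ell^{-1}[\![\ell\,\xi_i(\varphi_{k,l};\tilde\gamma,\tilde\delta,\theta)]\!].$$
At the end of the block, form $\hat\gamma_{B,l}=\theta+T_l/(|B|\tilde\kappa\tilde\delta^D)$. Round it to an integer multiple of $N^{-r}/\ell$, and store this integer modulo $\lceil\ell^7\rceil$.

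A stored value is read back as its representative nearest to the current $\theta$. The estimator is
$$\hat\gamma_n=\frac{\sum_{B,l}|B|\,c_{k(B),l}(n_B/n)\,\hat\gamma_{B,l}}{\sum_{B,l}|B|\,c_{k(B),l}(n_B/n)},\tag{2.3}$$
where the sums run over completed blocks. Since the weights vanish near $0$, old blocks are discarded and only $O(\sqrt{\ln n})$ are kept.

### 2.2 Asymptotic results

**Definition 1** *An estimator is recursive of order $m$ if $\hat\gamma_n=G_n(M_n)$ and $M_n=F_n(M_{n-1},X_n,Y_n,R_n)$ for all $n$, where $M_0$ is constant and $M_n$ takes at most $n^{(m+1)r+o(1)}$ values. The maps $F_n,G_n$ are arbitrary measurable maps, and the $R_n$ are independent auxiliary random variables.*

Storing $\gamma$ to accuracy $\delta_n$ takes $r\log_2n$ bits, so order $m$ leaves room for $m$ further numbers of that size. The index $n$ is not counted. Every one-pass estimator with $O(\log n)$ bits is recursive of some order.

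A *kernel* is a function $W\in L^2(\mu)$ with $\int|W|(1+|\omega|)\,d\mu<\infty$ and $\int W\,d\mu=1$.

**Definition 2** *An estimator has limit $(W,\sigma^2)$ if, under every sequence of laws $P_n\in\mathcal P$,*
$$\frac1{\delta_n}\Big(\frac{\hat\gamma_n}\gamma-1\Big)-\mathcal B_n(W)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad\mathcal B_n(W)=\frac1{\delta_n}\int W(\omega)\,e(\delta_n\omega)\,\mu(d\omega).$$
*Here $\gamma$, $\kappa$ and $e$ are those of $P_n$.*

By (C1), $|\mathcal B_n(W)|\le\beta(W):=\int|W||\omega|\,d\mu$. Non-recursive kernel estimators have limits of this form.

**Proposition 1** *Let $W$ be a bounded kernel with bounded support. Let $\tilde\gamma_n$ be the root $\theta$ of $\sum_{i\le n}\xi_i(W;\gamma,\delta_n,\theta)=0$, tuned with the true $\gamma$ and $\kappa$. Then $\tilde\gamma_n$ has limit $(W,\|W\|^2)$.*

**Theorem 1** *(Asymptotic normality)* *For every design of order $m$, the estimator (2.3) is recursive of order $m$ and has limit $(W,\sigma^2)$ given by (2.2).*

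The bias is $O(\delta_n)$. It does not carry the factor $\ln t_n$ that appears in Theorem 4 of Ben Khadher and Slaoui (2021).

To state the main result, define the unitary operators $U_t\psi(\omega)=t^{-rD/2}\psi(t^{-r}\omega)$, and set
$$\Lambda_m(\psi)=\sup_{\varphi_1,\dots,\varphi_m}\ \sum_{l=1}^m\int_0^1\langle\varphi_l,U_t\psi\rangle^2dt,\qquad V_m(W)=\sup_{0\ne\psi\in L^2(\mu)}\frac{\langle W,\psi\rangle^2}{\Lambda_m(\psi)}.\tag{2.4}$$
The first supremum is over orthonormal families in $\mathcal L$. For $\psi\in L^2(\mu)$, $\Lambda_m(\psi)$ is the sum of the $m$ largest eigenvalues of
$$\Gamma_\psi=\int_0^1U_t\psi\otimes U_t\psi\,dt,$$
an operator of trace $\|\psi\|^2$. Hence $\sqrt{\Lambda_m}$ is a norm dominated by $\|\cdot\|$, and $\sqrt{V_m}$ is its dual norm, possibly infinite.

**Theorem 2** *(Exact variance bound)* *Let $W$ be a kernel and $m\ge1$ an integer.*

1. *If a recursive estimator of order $m$ has limit $(W,\sigma^2)$, then $\sigma^2\ge V_m(W)$.*
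2. *If $V_m(W)<\infty$, there is a recursive estimator of order $m$ with limit $(W,V_m(W))$. It is obtained from (2.3) by letting the design change slowly.*

We next describe when the bound is finite. Write $\omega=e^q\vartheta$ with $|\vartheta|=1$, so that $d\mu=De^{Dq}\,dq\,\nu(d\vartheta)$ for a probability measure $\nu$. Let $\hat\psi(\tau,\vartheta)$ be the unitary Fourier transform of $q\mapsto\sqrt D\,e^{Dq/2}\psi(e^q\vartheta)$. Let $\psi^{[k]}$ be the component of $\psi$ with frequencies $\tau\in[k,k+1)$, and put
$$\Sigma(W)=\sum_{k\in\mathbb Z}\|W^{[k]}\|.$$
This is a vector-valued form of the norm of the modulation space $M^{2,1}$ (Gröchenig, 2001). By the Cauchy–Schwarz inequality, it is finite if $e^{Dq/2}W(e^q\vartheta)$ has a weak $q$-derivative in $L^2(dq\,d\nu)$. This covers all Lipschitz kernels with bounded support.

**Theorem 3** *(Size of the bound)* *There is $c>0$, depending only on $D$, such that for every kernel $W$ and every $m$,*
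$$\frac cm\,\Sigma(W)^2\le V_m(W)\le8\,\Sigma(W)^2.$$
*Moreover $V_m(W)>\|W\|^2$. If $\Sigma(W)<\infty$, then $V_m(W)\downarrow\|W\|^2$ as $m\to\infty$.*

## 3 Comparison with the non-recursive estimator

A *Hill kernel* is a bounded kernel with bounded support of the form $W(u,v)=K(u)\mathbb 1_{\{v<v_0\}}$. For such a kernel, $\tilde\gamma_n$ in Proposition 1 is the estimator of Goegebeur et al. (2014), with bandwidth $\delta_n^{1/s}$ and threshold $t_n=(v_0\delta_n/L_2)^{\gamma/\rho}$.

**Corollary 1** *For a Hill kernel $W$, $V_m(W)=\infty$ for all $m$. Hence no one-pass estimator with $O(\log n)$ bits has limit $(W,\sigma^2)$, whatever $\sigma^2$.*

The obstruction is the jump at the threshold. This jump also costs accuracy. We measure accuracy by $AMSE=\sigma^2+\beta(W)^2$, the worst-case mean squared error of the limit law; Lemma 2 shows that $\sup_{\mathcal P}|\mathcal B_n(W)|\to\beta(W)$. Let $R_H$ be the infimum of $\|W\|^2+\beta(W)^2$ over all Hill kernels. It optimizes over $K$ and over the constants in the bandwidth and the threshold.

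**Corollary 2** *For all $d,s,\rho$, there are $m$ and a recursive estimator of order $m$ with $AMSE<R_H$. If $d=s=1$ and $\rho=-1$, an estimator of order one has $AMSE\le0.974\,R_H$.*

## 4 Conclusion

In the model $\mathcal P$, the smallest variance of a recursive estimator of order $m$ with a normal limit and bias kernel $W$ is $V_m(W)$. At equal bias, logarithmic memory always increases the variance, and it cannot reproduce the bias of Hill's estimator. With better kernels it improves on that estimator.

The results concern one point $x$, known smoothness constants, and the regime where the worst-case bias and the standard deviation have the same order. They are asymptotic. The powers of $\ell$ in the algorithm were chosen to simplify the proofs, and we have made no numerical study.

## A Proofs

Constants may depend on the model and on the fixed functions under consideration. All bounds are uniform over $\mathcal P$.

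**Lemma 1** *Let $\delta\asymp N^{-r}$.*

(a) *For $f$ bounded and supported in $\{|\omega|\le R\}$, and $\xi=\xi_1(f;\delta)$,*
$$\mathbb Ef(\omega_\gamma(X,Z)/\delta)=\kappa\delta^D\Big[\int f\,d\mu+O(\delta^a)\Big],\qquad\mathbb E\xi=\gamma\kappa\delta^D\Big[\int f(\omega)e(\delta\omega)\,d\mu+O(\delta^{1+a})\Big],$$
$$\mathbb E\xi^2=\gamma^2\kappa\delta^D\big[\|f\|^2+O(\delta^a)\big],\qquad\mathbb E\xi^4=O(\delta^D).$$
*The constants depend on $f$ only through $R$ and $\sup|f|$. Under $P^\gamma$ the first three remainders vanish for large $N$.*

(b) *Let $\varphi\in\mathcal L$, $|\gamma'-\gamma|\le\ell^{-8}$ and $\delta'/\delta=1+O(\ell^{-7})$. Then $\varphi(\omega_{\gamma'}/\delta')=f(\omega_\gamma/\delta)$, where $f$ is supported in a fixed compact subset of $E$ and $\sup|f-\varphi|=O(\ell^{-7})$. For bounded $\theta$, the variable*
$$\xi_1(\varphi;\gamma',\delta',\theta)=\xi_1(f;\delta)-(\theta-\gamma)f(\omega_\gamma(X_1,Z_1)/\delta)$$
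*is bounded and vanishes outside an event of probability $O(\delta^D)$.*

**Proof of Lemma 1** (a) The first formula follows from (C2). Given $X$, put $w(z)=f(\omega_\gamma(X,z)/\delta)$, and let $[z_0,\infty)$ be the possibly empty set where $|\omega_\gamma(X,z)|\le R\delta$. Fubini's theorem gives $\mathbb E\int^Zw\,dz=\mathbb E[w(Z)/\lambda(Z|X)]$. With (C1) and (C2) this gives the second formula.

For a standard exponential variable $T$ and bounded $h$, integration by parts gives $\mathbb E(\int_0^Th)^2=2\mathbb E[h(T)\int_0^Th]$. Hence $\mathbb E(\int_0^Th-h(T))^2=\mathbb Eh(T)^2$. Given $X$ and $Z>z_0$, the variable $\int_{z_0}^Z\lambda$ is standard exponential. Therefore $\xi^0=\gamma(\int^Zw\lambda\,dz-w(Z))$ has second moment $\gamma^2\mathbb Ew(Z)^2$.

Finally, $|\xi-\xi^0|\le C\delta(Z-z_0)_+$ and $\mathbb P(Z>z_0)=O(\delta^D)$. On this event, $Z-z_0$ is stochastically dominated by an exponential variable of mean $2\gamma$. The last two formulas follow. Under $P^\gamma$ we have $\xi=\xi^0$ and $p=\kappa$.

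(b) Replacing $\gamma$ by $\gamma'$ multiplies $v$ by $(v/L_2)^{\gamma/\gamma'-1}$. This factor is $1+O(\ell^{-7})$ when either value of $v$ is of order $\delta$, which proves the claims on $f$. Since $f$ has compact support in $E$, the integrand in (2.1) vanishes outside an interval of bounded length. The variable vanishes unless $Z\ge z_0$. ∎

In Lemma 2 and in the proof of Theorem 2(1), $\delta_n=(\kappa_0n)^{-r}$ and
$$S_n(\psi)=\frac{\delta_n}\gamma\sum_{i\le n}\xi_i(\psi;\delta_n).$$

**Lemma 2** *Let $\psi\in\mathcal L$ and $h\in\mathbb R$ satisfy $|h\psi(\omega)|\le|\omega|$. Let $P_n^{\gamma,h}$ be obtained from $P^\gamma$ by taking $e(\omega)=h\delta_n\psi(\omega/\delta_n)$ in the hazard rate. For large $n$ this law is in $\mathcal P$, with index $\gamma$ and a constant $\kappa_n\to\kappa_0$. Under it, $\mathcal B_n(W)\to h\langle W,\psi\rangle$. Under $P^\gamma$, $S_n(\psi)$ converges in law to $\mathcal N(0,\|\psi\|^2)$, and the log-likelihood ratio of $n$ observations is*
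$$hS_n(\psi)-h^2\|\psi\|^2/2+o_{\mathbb P}(1).$$

**Proof of Lemma 2** With $w(z)=\psi(\omega_\gamma(X,z)/\delta_n)$, the log-likelihood ratio of one observation is
$$-\ln(1+h\delta_nw(Z))+\frac1\gamma\int^Z\frac{h\delta_nw}{1+h\delta_nw}\,dz.\tag{A.1}$$
As a function of $\omega=\omega_\gamma(X,Z)$, it is $O(\delta_n)$ and has a bounded Lipschitz constant. So $p=\kappa_n+O(\min(\delta_n,|\omega|))$ with $\kappa_n\to\kappa_0$. Since $\min(\delta_n,|\omega|)\le\delta_n^{1-a}|\omega|^a$, (C2) holds for large $n$. Condition (C1) holds by construction, and the limit of $\mathcal B_n(W)$ follows by dominated convergence.

Expanding (A.1) gives
$$\frac{h\delta_n}\gamma\,\xi(\psi;\delta_n)+h^2\delta_n^2\Big[\frac{w(Z)^2}2-\frac1\gamma\int^Zw^2dz\Big],$$
with a remainder of mean absolute value $O(\delta_n^{D+3})=o(1/n)$. By Lemma 1, the sum of $n$ quadratic terms has mean $-h^2\|\psi\|^2/2$ and variance $O(\delta_n^2)$. Lyapunov's theorem applies to $S_n(\psi)$. ∎

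The next lemma is a form of the bound of Braverman et al. (2020), with the constant needed here. We write $H$ for entropy and $I$ for mutual information, in nats.

**Lemma 3** *Let $M_0,\zeta_1,\dots,\zeta_k$ be independent, and let each $M_i$ be a finite-valued function of $(M_{i-1},\zeta_i)$. Put $M_i=M_k$ for $i>k$. Let $\eta_i$ be a centred random vector, a function of $\zeta_i$, with $\mathbb Ee^{u\cdot\eta_i}\le e^{b\|u\|^2/2}$ for all $u$. Put*
$$Q=\mathbb E\Big\|\mathbb E\Big[k^{-1/2}\sum_{i\le k}\eta_i\,\Big|\,M_0,M_k\Big]\Big\|^2.$$
*Then $kQ\ln G\le2b\sum_{i=1}^{k+G}H(M_i)$ for every integer $G\ge1$.*

**Proof of Lemma 3** Let $f$ be the conditional expectation in $Q$, and let $\mathcal F_i=\sigma(M_0,\zeta_j:j\le\min(i,k))$. Then $f_i=\mathbb E[f|\mathcal F_i]$ is a function of $(M_0,M_i)$, and $Q_i=\mathbb E\|f_i\|^2$ increases to $Q$.

For $j\le\min(i,k)$ put $I_{j,i}=I(\zeta_j;M_i|\mathcal F_{j-1})$. The chain rule gives $\sum_jI_{j,i}\le H(M_i)$. The variational formula for relative entropy, applied to the functions $u\cdot\eta_j$, gives
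$$\mathbb E\|\mathbb E[\eta_j|\mathcal F_{j-1},M_i]\|^2\le2bI_{j,i}.$$
Now $\mathbb E[f\cdot\eta_j]=\mathbb E[(f_i-f_{j-1})\cdot\eta_j]$, and $f_i-f_{j-1}$ is determined by $\mathcal F_{j-1}$ and $M_i$. Therefore
$$(\mathbb E[f\cdot\eta_j])^2\le2b\,(Q_i-Q_{j-1})\,I_{j,i}.$$
Take $i=j+g-1$ with $g\ge1$. We have $\sum_j\mathbb E[f\cdot\eta_j]=\sqrt k\,Q$ and $\sum_j(Q_{j+g-1}-Q_{j-1})\le gQ$. The Cauchy–Schwarz inequality gives
$$\frac{kQ}g\le2b\sum_{j\le k}I_{j,j+g-1}.$$
Sum over $g\le G$. ∎

**Lemma 4** *Every design of order $m$ satisfies $V_m(W)\le\sigma^2$. Conversely, let $W$ be a kernel with $V=V_m(W)<\infty$. Then there are designs of order $m$ whose kernels and variances satisfy*
$$\int|W_j-W|(1+|\omega|)\,d\mu\to0,\qquad\limsup_j\sigma_j^2\le V.\tag{A.2}$$
*For any such sequence, $\sigma_j^2\to V$.*

**Proof of Lemma 4** The function $U_tw_k(t)$ lies in the span of list $k$. The Cauchy–Schwarz inequality therefore gives
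$$|\langle W,\psi\rangle|=\Big|\frac1J\sum_k\int_0^1\langle U_tw_k(t),U_t\psi\rangle\,dt\Big|\le\sigma\sqrt{\Lambda_m(\psi)}.\tag{A.3}$$
This proves the first claim. The last claim follows by passing to the limit in (A.3) for $\psi\in\mathcal L$, since $\mathcal L$ is dense in $L^2(\mu)$.

To construct the designs, let $\mathcal K=\{\psi:|\psi|\le R(1+|\omega|)\}$. This set is convex and weak-* compact in the dual of $L^1((1+|\omega|)\mu)$. Formula (2.4) defines $\Lambda_m(\psi)\in[0,\infty]$ on $\mathcal K$. We first show that
$$2\langle W,\psi\rangle-V\le\Lambda_m(\psi),\qquad\psi\in\mathcal K.\tag{A.4}$$

For $\psi\in L^2(\mu)$ this follows from the definition of $V$. In general, put $\chi=\exp(-\varepsilon\ln^2|\omega|)=\mathbb E|\omega|^{iT}$, with $T\sim\mathcal N(0,2\varepsilon)$. Then $\chi\psi\in L^2(\mu)$. For orthonormal $\varphi_l\in\mathcal L$, Jensen's inequality gives
$$\sum_l\langle\varphi_l,U_t(\chi\psi)\rangle^2\le\mathbb E\sum_l\Big|\int|\omega|^{iT}\varphi_l\,U_t\psi\,d\mu\Big|^2.$$
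For fixed $T$, the sum on the right is a quadratic form in the real function $U_t\psi$. Its operator does not depend on $t$ and has range in a finite-dimensional subspace of $\mathcal L$. It has trace $m$, and its eigenvalues are in $[0,1]$ by Bessel's inequality. It is thus a convex combination of projections on $m$-dimensional subspaces of $\mathcal L$. Hence $\Lambda_m(\chi\psi)\le\Lambda_m(\psi)$, and letting $\varepsilon\to0$ proves (A.4).

Now drop the normalization of the weights. Given $\psi\in\mathcal K$ and orthonormal $\varphi_l\in\mathcal L$, take
$$w(t)=c(t)\sum_l\langle\varphi_l,U_t\psi\rangle\,U_t^*\varphi_l,$$
where $c$ is continuous, takes values in $[0,1]$ and vanishes near $0$. The corresponding quantities (2.2), with $J=1$, satisfy
$$2\langle W',\psi\rangle-\sigma'^2=\int_0^1(2c-c^2)\sum_l\langle\varphi_l,U_t\psi\rangle^2dt.$$
The supremum of the right side is $\Lambda_m(\psi)$. After an arbitrarily small perturbation, the $\mu$-integral does not vanish identically on the span of the $\varphi_l$. That span then has a basis of functions with integral one, so $w$ comes from a design with one list.

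Fix $\varepsilon>0$. By (A.4), for each $\psi\in\mathcal K$ some design of this kind satisfies
$$2\langle W'-W,\psi\rangle-\sigma'^2+V+\varepsilon>0.\tag{A.5}$$
The left side is continuous and affine in $\psi$. By compactness, finitely many designs suffice for all $\psi\in\mathcal K$. The vectors of their left sides form a compact convex set disjoint from the nonpositive orthant. By separation, some convex combination of the left sides is positive on $\mathcal K$, and its coefficients may be taken rational.

Repeating the lists in these proportions gives one design satisfying (A.5) on all of $\mathcal K$. Minimizing over $\psi$ yields
$$\sigma'^2+2R\int|W'-W|(1+|\omega|)\,d\mu<V+\varepsilon.$$
Let $R\to\infty$ and $\varepsilon\to0$, and divide the weights by $\int W'd\mu$, which tends to one. ∎

**Proof of Proposition 1** We have
$$\tilde\gamma_n-\gamma=\frac{\sum_{i\le n}\xi_i(W;\delta_n)}{\sum_{i\le n}W(\omega_\gamma(X_i,Z_i)/\delta_n)}.$$
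By Lemma 1(a), the denominator is $\delta_n^{-2}(1+o_{\mathbb P}(1))$. The numerator, multiplied by $\delta_n/\gamma$, has mean $\mathcal B_n(W)+o(1)$ and variance $\|W\|^2+o(1)$. The fourth moments of its terms sum to $O(\delta_n^2)$. Since $\mathcal B_n(W)$ is bounded, Lyapunov's theorem gives the result. ∎

**Proof of Theorem 1**

*Memory.* Steps 1 and 2 use $O(\ln\ell)$ bits, and the stored block estimates use $O(\sqrt\ell\ln\ell)$ bits. During Step 3, $\theta$ takes $O(N^{2r})$ values and no accumulator is active. At other times $\theta$ takes $O(N^r)$ values, and each accumulator takes $O(N^r\ell^5)$ values. Since $m\ge1$, Definition 1 is satisfied.

*Steps 1 and 2.* By (C2) and the choice of $\epsilon$, the region used in Step 1 has probability at least $cN^{-1/2}$. So enough observations are found with probability tending to one. On this region $|\omega_\gamma|=O(N^{-c'})$ for some $c'>0$. By (C1), $\hat p=e^{-1/\gamma}+O_{\mathbb P}(\ell^{-9})$. Lemma 1 and Chebyshev's inequality then show that, with probability tending to one,
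$$|\tilde\gamma-\gamma|\le\ell^{-8},\qquad|\tilde\kappa-\kappa|\le C\ell^{-7}.\tag{A.6}$$

*Step 3.* Condition on the past at the start of this step, and assume (A.6). By Lemma 1, the rounded increment has conditional mean $-\pi(\theta_{i-1}-\theta^*)$ and second moment $O(\pi)$, where $\pi\asymp N^{2r-1}$ and $\theta^*=\gamma+O(N^{-r})$. Hence
$$\mathbb E[(\theta_i-\theta^*)^2\,|\,\text{past}]\le(1-2\alpha\pi)(\theta_{i-1}-\theta^*)^2+C\alpha^2\pi.$$
Since $\alpha\pi\asymp\ell^3/N$, the final mean squared error is $O(e^{-c\ell^2}+\alpha)=O(\ell^3N^{-2r})$, whatever the starting value. Applied to the preceding period, this shows that the starting error is $O_{\mathbb P}(\ell^{3/2}N^{-r})$.

Adding $C\alpha^2\pi$ times the number of remaining steps to $(\theta_i-\theta^*)^2$ gives a nonnegative supermartingale. The added term is $O(\ell^5N^{-2r})$. By the maximal inequality, with probability tending to one,
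$$|\theta-\gamma|\le\ell^3N^{-r}\quad\text{throughout the period.}\tag{A.7}$$

*Step 4.* Only a bounded number of periods enter (2.3). Call a period good if (A.6) and (A.7) hold. This is decided before its Step 4, and all relevant periods are good with probability tending to one.

In a good period, an accumulator has drift $O(N^r\ell^3)$ and variance $O(N^{2r})$. By Kolmogorov's inequality it is stopped with probability $O(\ell^{-8})$. So none is stopped, with probability tending to one. Then every $\hat\gamma_{B,l}$ is within $O(N^{-r}\ell^{9/2})$ of the current $\theta$ and is read back correctly, up to a rounding error $o(\delta_n)$. We may therefore ignore stopping and storage, and set to zero the centred increments of periods that are not good.

Put $t=n_B/n$, so that $\delta_{n_B}=t^{-r}\delta_n$. By Lemma 1, (A.6) and (A.7), the conditional mean of $\hat\gamma_{B,l}/\gamma-1$ at the start of the block is
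$$\int\varphi_{k,l}(\omega)\,e(\delta_{n_B}\omega)\,d\mu+o(\delta_n)=\int t^{rD}\varphi_{k,l}(t^r\omega)\,e(\delta_n\omega)\,d\mu+o(\delta_n).$$
Steps 1 to 3 and each block have length $o(n)$. So the denominator of (2.3) is $n(1+o(1))$, and the weighted averages of the functions $t^{rD}\varphi_{k,l}(t^r\cdot)$ converge to $W$ in $L^1(|\omega|\mu)$. The conditional means thus contribute $\mathcal B_n(W)+o(1)$ to $(\hat\gamma_n/\gamma-1)/\delta_n$.

The remainder is a sum of martingale differences, each $O(\delta_n)$. Rounding adds at most $\mathbb E|\xi_i|/\ell=o(\delta_n^D)$ to the variance of an increment of $T_l$. By Lemma 1, an observation in $B$ contributes the conditional variance
$$\delta_n^2\,\kappa\,\delta_{n_B}^D\,t^{2rD}\Big\|\sum_lc_{k,l}(t)\varphi_{k,l}\Big\|^2+o(1/n)=\frac{\|w_k(t)\|^2+o(1)}n.$$
The sum of these variances tends to $\sigma^2$ in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof. ∎

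**Proof of Theorem 2, part 1** Fix $\psi\in\mathcal L$. By density, it suffices to prove $\langle W,\psi\rangle^2\le\sigma^2\Lambda_m(\psi)$.

*(i) The state must predict $S_n(\psi)$.* Put $T_n=(\hat\gamma_n/\gamma-1)/\delta_n$. By Lemma 2, for small $|h|$, $T_n$ converges in law to $\mathcal N(h\langle W,\psi\rangle,\sigma^2)$ under $P_n^{\gamma,h}$. Let $(T,S)$ be any subsequential limit of $(T_n,S_n(\psi))$ under $P^\gamma$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives, for smooth bounded $f$ with bounded derivative,
$$\mathbb E\big[f(T)e^{hS-h^2\|\psi\|^2/2}\big]=\mathbb Ef(T+h\langle W,\psi\rangle).$$
Differentiating at $h=0$ gives $\mathbb E[f(T)S]=\langle W,\psi\rangle\,\mathbb Ef'(T)$.

The variables $S_n(\psi)$ are bounded in $L^2$, so $\mathbb E[f(T_n)S_n(\psi)]\to\mathbb E[f(T)S]$ along the subsequence. Also, $T_n$ is a function of $M_n$. Apply the Cauchy–Schwarz inequality and let $f$ approach the identity. This gives, under each $P^\gamma$,
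$$\langle W,\psi\rangle^2\le\sigma^2\liminf_n\mathbb E\big(\mathbb E[S_n(\psi)|M_n]^2\big).$$
From now on let $\gamma$ be uniform on $[1/A,A]$, with data drawn from $P^\gamma$. By Fatou's lemma,
$$\langle W,\psi\rangle^2\le\sigma^2\liminf_n\mathcal E_n,\qquad\mathcal E_n=\mathbb E\big(\mathbb E[S_n(\psi)|\gamma,M_n]^2\big).\tag{A.8}$$

*(ii) Part of the memory is spent on $\gamma$.* The event $|\hat\gamma_n-\gamma|\le n^{-r}\ln n$ has probability tending to one. If $\gamma$ and $M_n$ were independent, its probability would be $O(n^{-r}\ln n)$. The data processing inequality gives $I(\gamma;M_n)\ge(r-o(1))\ln n$. Hence
$$H(M_n|\gamma)\le(mr+o(1))\ln n.\tag{A.9}$$

*(iii) A trace bound on each window.* Fix $\varepsilon>0$ and put $n_j=\lfloor e^{j\varepsilon}\rfloor$. For $\varphi\in\mathcal L$ define
$$\bar S_j(\varphi)=\Big(\frac{n_j}{n_j-n_{j-1}}\Big)^{1/2}\frac{\delta_{n_j}}\gamma\sum_{n_{j-1}<i\le n_j}\xi_i(\varphi;\delta_{n_j}),\qquad Q_j(\varphi)=\mathbb E\big(\mathbb E[\bar S_j(\varphi)|\gamma,M_{n_{j-1}},M_{n_j}]^2\big).$$
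On functions supported in a fixed compact set, and for large $j$, Lemma 1 shows that $Q_j$ is a quadratic form with $0\le Q_j(\varphi)\le\|\varphi\|^2$. We claim that every fixed finite orthonormal family $(\varphi_l)$ in $\mathcal L$ satisfies
$$\limsup_j\sum_lQ_j(\varphi_l)\le m.\tag{A.10}$$

Cut the window into $k=\lfloor n_j^{2r}/\ln n_j\rfloor$ consecutive groups whose sizes differ by at most one. Let $\eta_i^0$ be $\sqrt k$ times the contribution of group $i$ to the vector $(\bar S_j(\varphi_l))_l$. Its conditional law does not depend on $\gamma$, because it is a function of the pairs $(X,Z/\gamma)$. Its covariance tends to the identity, and its summands are $O((\ln n_j)^{-1/2})$. So it converges to a standard normal vector $\mathcal G$, uniformly in $i$ and with uniformly integrable squares.

Let $\eta_i$ be the centred version of $\eta_i^0\mathbb 1_{\{\|\eta_i^0\|\le R\}}$. For $\|u\|\ge4R$ we have $\ln\mathbb Ee^{u\cdot\eta_i}\le2R\|u\|\le\|u\|^2/2$. On $\|u\|\le4R$, the Hessian of this cumulant function converges uniformly to that of the cumulant function of $\mathcal G\mathbb 1_{\{\|\mathcal G\|\le R\}}$. Both functions vanish at $0$ with their gradients. By symmetry, the second is at most $\ln\mathbb E\cosh(u\cdot\mathcal G)=\|u\|^2/2$.

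Thus Lemma 3 applies given $\gamma$, with $b=1+o(1)$ and with $\zeta_i$ the data and auxiliary variables of group $i$. Take $G=\lfloor k/\ln k\rfloor$, so that $\ln G\sim2r\ln n_j$. Averaging over $\gamma$ and using (A.9), the quantity $Q$ of Lemma 3 has mean at most $m+o(1)$. The truncation changes $k^{-1/2}\sum_i\eta_i^0$ in $L^2$ by at most $\max_i(\mathbb E\|\eta_i^0\|^2\mathbb 1_{\{\|\eta_i^0\|>R\}})^{1/2}$. Letting $R\to\infty$ proves (A.10).

*(iv) Averaging over the sample size.* Fix an integer $i_0$ and put $t_i=e^{-i\varepsilon}$. For large $q$, split $S_{n_q}(\psi)$ into its part up to time $n_{q-i_0}$ and the parts $\Delta_j$ coming from the windows $j=q-i$, $0\le i<i_0$. The first part has variance $t_{i_0}\|\psi\|^2+o(1)$. Since $r(1+D/2)=1/2$,
$$\Delta_j=\Big(\frac{n_j-n_{j-1}}{n_q}\Big)^{1/2}\bar S_j(U_{n_j/n_q}\psi).$$

Let $f=\mathbb E[S_{n_q}(\psi)|\gamma,M_{n_q}]$, and let $f_j$ be its conditional expectation given $\gamma$ and everything observed up to time $n_j$. Then $f_j$ is a function of $(\gamma,M_{n_j})$, so
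$$\mathbb E[f\Delta_j]=\mathbb E\big[(f_j-f_{j-1})\,\mathbb E[\Delta_j|\gamma,M_{n_{j-1}},M_{n_j}]\big].$$
The variables $f_{q-i_0}$ and $f_j-f_{j-1}$ are orthogonal, and $\mathbb Ef^2=\mathbb E[fS_{n_q}(\psi)]=\mathcal E_{n_q}$. The Cauchy–Schwarz inequality gives
$$\mathcal E_{n_q}\le t_{i_0}\|\psi\|^2+\sum_{i<i_0}(t_i-t_{i+1})\,Q_{q-i}(U_{t_i}\psi)+o(1).$$
Take Cesàro means in $q$ and group the terms by $j=q-i$. This yields
$$\liminf_n\mathcal E_n\le t_{i_0}\|\psi\|^2+\limsup_j\sum_{i<i_0}(t_i-t_{i+1})\,Q_j(U_{t_i}\psi).$$

On the span of the $U_{t_i}\psi$, the form $Q_j$ has eigenvalues in $[0,1]$, and its trace is at most $m+o(1)$ by (A.10). So the last term is at most the sum of the $m$ largest eigenvalues of
$$\sum_{i<i_0}(t_i-t_{i+1})\,U_{t_i}\psi\otimes U_{t_i}\psi.$$
This operator tends to $\Gamma_\psi$ in trace norm when $\varepsilon\to0$ and $i_0\varepsilon\to\infty$. Hence $\liminf_n\mathcal E_n\le\Lambda_m(\psi)$, and (A.8) concludes. ∎

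**Proof of Theorem 2, part 2** Call two designs compatible if, in each block, they use the same list or one of them has zero weights. Steps 1 to 3 do not depend on the design, so compatible designs can run together on the same $m$ accumulators.

Any two designs $\mathfrak D,\mathfrak D'$ can be joined by a finite chain in which neighbours are compatible. Repeating the cycle of lists does not change an estimator, so assume that both have $J$ lists. Take an integer $g\ge2$. For $0\le i<g$, concatenate $i$ cycles of $\mathfrak D'$, one cycle with zero weights, and $g-1-i$ cycles of $\mathfrak D$. Multiply all weights by $g/(g-1)$. These designs form the required chain. Their kernels are convex combinations of the two kernels, and their variances are at most $g/(g-1)$ times the larger variance.

Insert such chains, with $g\to\infty$, into the sequence of Lemma 4. We obtain designs $\mathfrak D_j$ satisfying (A.2), each compatible with the next. By Lemma 4, $\sigma_j^2\to V_m(W)$. Choose increasing powers of two $N_j$ so large that, for $n>N_j$:

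- the estimator of $\mathfrak D_j$ uses only blocks after time $N_{j-1}$;
- its normalized error, centred at $\mathcal B_n(W_j)$, is within Lévy distance $1/j$ of $\mathcal N(0,\sigma_j^2)$ for all laws in $\mathcal P$;
- running $\mathfrak D_j$ and $\mathfrak D_{j+1}$ together takes at most $((m+1)r+1/j)\log_2n$ bits.

This is possible by Theorem 1 and the memory count in its proof. For $N_j<n\le N_{j+1}$, run $\mathfrak D_j$ and $\mathfrak D_{j+1}$ and report the estimator of $\mathfrak D_j$. The result is recursive of order $m$. It has limit $(W,V_m(W))$, because
$$|\mathcal B_n(W_j)-\mathcal B_n(W)|\le\int|W_j-W||\omega|\,d\mu\to0.\qquad∎$$

**Proof of Theorem 3** The map $\psi\mapsto\hat\psi$ is unitary and turns $U_t$ into multiplication by $t^{-ir\tau}$. We first show that
$$\tfrac18\sup_k\|\psi^{[k]}\|^2\le\Lambda_1(\psi)\le C\sup_k\|\psi^{[k]}\|^2.\tag{A.11}$$
Since $\Lambda_1(\psi)$ is the largest eigenvalue of $\Gamma_\psi$, complex unit vectors $\varphi$ may be used to compute it.

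For the lower bound, take $\varphi=\psi^{[k]}/\|\psi^{[k]}\|$. For $t\ge1/e$ we have $|\langle\varphi,U_t\psi\rangle|\ge\cos(r\ln t)\|\psi^{[k]}\|\ge\|\psi^{[k]}\|/2$. Integrating over these $t$ gives the bound.

For the upper bound, take a unit vector $\varphi$ and put $f(\tau)=\int\hat\psi\,\overline{\hat\varphi}\,d\nu$. Substitute $t=e^{-y}$ and extend the integral to $y<0$:
$$\int_0^1|\langle\varphi,U_t\psi\rangle|^2dt\le\int_{\mathbb R}e^{-|y|}\Big|\int e^{iry\tau}f(\tau)\,d\tau\Big|^2dy=\iint\frac{2f(\tau)\overline{f(\tau')}}{1+r^2(\tau-\tau')^2}\,d\tau\,d\tau'.$$
The right side is at most $C\sum_k(\int_k^{k+1}|f|)^2\le C\sum_k\|\varphi^{[k]}\|^2\|\psi^{[k]}\|^2$. This proves (A.11).

We have $|\langle W,\psi\rangle|\le\Sigma(W)\sup_k\|\psi^{[k]}\|$ and $\Lambda_m\ge\Lambda_1$. So $V_m\le8\Sigma^2$ on all of $L^2(\mu)$. Conversely, take the real function $\psi=\sum_{-k_0\le k<k_0}W^{[k]}/\|W^{[k]}\|$, omitting zero terms. Then $\Lambda_m(\psi)\le m\Lambda_1(\psi)\le Cm$, and $\langle W,\psi\rangle\to\Sigma(W)$ as $k_0\to\infty$. This gives the lower bound on $V_m$.

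Distinct dilates $U_tW$ are linearly independent, because a nonzero exponential sum vanishes only on a null set. They all lie in the closure of the range of $\Gamma_W$, which therefore has infinite rank. Thus $\Lambda_m(W)<\|W\|^2$, and $V_m(W)\ge\|W\|^4/\Lambda_m(W)>\|W\|^2$.

Finally, suppose $\Sigma(W)<\infty$. Let $\mathcal H$ be the $U_t$-invariant space of real functions with frequencies in $[-k_0,k_0]$, and let $W'$ be the projection of $W$ on $\mathcal H$. Take projections $\Pi_m$ of rank $m$ increasing to the projection on $\mathcal H$, and put
$$W_m=\int_0^1U_t^*\,\Pi_m\,U_tW'\,dt.$$
Then $W_m\to W'$ in $\mathcal H$, so $\Sigma(W_m-W')\to0$. As in (A.3), $V_m(W_m)\le\|W\|^2$. Consequently
$$\limsup_m\sqrt{V_m(W)}\le\|W\|+\sqrt8\,\Sigma(W-W').$$
Let $k_0\to\infty$. Monotonicity in $m$ is clear from (2.4). ∎

**Proof of Corollary 1** Suppose $\Sigma(W)<\infty$. Then $\iint|\hat W|\,d\tau\,d\nu<\infty$. So, on almost every ray from the origin, $W$ agrees almost everywhere with a continuous function.

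On the ray through $(u,v_0)$ we have $W(yu,yv_0)=K(yu)\mathbb 1_{\{y<1\}}$. By polar coordinates, $y=1$ is a Lebesgue point of $y\mapsto K(yu)$ for almost every $u$. Continuity at $y=1$ then forces $K=0$ almost everywhere, which contradicts $\int W\,d\mu=1$. Hence $\Sigma(W)=\infty$, and Theorems 3 and 2 apply. ∎

**Proof of Corollary 2** Replacing $W$ by $W_h=h^{-D}W(\cdot/h)$ multiplies $\beta$ by $h$, and multiplies $\|W\|^2$ and $V_m(W)$ by $h^{-D}$. Define
$$\mathcal I(W,\sigma^2)=\sup_{c,h>0}\big[2c(1-h\beta)-c^2h^{-D}\sigma^2\big]=\frac{4D^D}{(D+2)^{D+2}\,\sigma^2\beta^D}.$$
Then $\min_h(h^{-D}\sigma^2+h^2\beta^2)=C_D\,\mathcal I^{-2r}$, with $C_D$ depending only on $D$. So it suffices to compare values of $\mathcal I$.

Let $w^*=(1-|\omega|)_+$, a weight of the type found by Sacks and Ylvisaker (1978) in regression. For $\sigma^2=\|W\|^2$ and $w=cW_h$, the bracket above equals
$$2\int(w-|w||\omega|)\,d\mu-\|w\|^2\le\|w^*\|^2-\|w-w^*\|^2.\tag{A.12}$$
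The inequality holds pointwise for the integrands, with equality when $w=w^*$.

Since $\mu$ is a product measure, the products of a function of $u$ and a function of $v$ form a closed subset of $L^2(\mu)$. This subset does not contain $w^*$. Hence the supremum $\mathcal I_H$ of $\mathcal I(W,\|W\|^2)$ over Hill kernels is smaller than $\|w^*\|^2$. For $W^*=w^*/\int w^*d\mu$, Theorem 3 gives $\mathcal I(W^*,V_m(W^*))\to\|w^*\|^2$. The first claim follows from Theorem 2(2).

If $d=s=1$ and $\rho=-1$, then $d\mu=du\,dv$ and $r=1/4$. For $w=K(u)\mathbb 1_{\{v<v_0\}}$, maximizing over $K(u)$ bounds the left side of (A.12) by
$$v_0\int(1-v_0/2-|u|)_+^2\,du=\tfrac23v_0(1-v_0/2)_+^3\le\tfrac9{64}.$$
So $\mathcal I_H\le9/64$.

Now put $y_t=\frac34t^{-1/4}$ and $w(t)=(2-y_t)_+(1-|\omega|/y_t)_+$, and let $\bar w=\int_0^1w(t)\,dt$. All the functions $U_tw(t)$ are multiples of $(1-4|\omega|/3)_+$. As in (A.3), $V_1(\bar w)\le\int_0^1\|w(t)\|^2dt$. For the kernel $W=\bar w/\int\bar w\,d\mu$ we therefore obtain
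$$\mathcal I(W,V_1(W))\ge\int_0^1\Big[2\int w(t)(1-|\omega|)\,d\mu-\|w(t)\|^2\Big]dt=\int_0^1\frac{y_t^2(2-y_t)_+^2}6\,dt=\frac{27}{128}\ln\frac83-\frac{15}{256}.$$
This exceeds $0.14829$, and $\big((9/64)/0.14829\big)^{1/2}<0.974$. Theorem 2(2), applied to the best dilate of $W$, gives the second claim. ∎
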